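\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{On the Limits of Stationary Policies in the Mean Field Approximation of Cooperative Heterogeneous Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard approach to cooperative multi-agent reinforcement learning (MARL) is to fix a family of stationary policies, optimize over it in the mean field control (MFC) limit, and deploy the optimizer. For $N$ agents in classes of sizes $N_1,\dots,N_K$, Mondal, Agarwal, Aggarwal and Ukkusuri bounded the resulting error by a multiple of $\sigma=\frac1N\sum_k\sqrt{N_k}$. Their benchmark is the best member of a family with a small Lipschitz constant. We determine what this approach can guarantee against the true optimum. For every discount factor $\gamma$, the best guarantee offered by \emph{any} family of stationary policies is
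\[
\exp\Big(-(1+o(1))\sqrt{\alpha\log(1/\gamma)\log(1/\sigma)}\Big),\qquad \alpha=\min\Big\{1,\frac{\log(1/\gamma)}{\log(1+L_P)}\Big\},
\]
where $L_P$ is the Lipschitz constant of the transition law. This is slower than every power of $\sigma$, whereas time-dependent policies achieve a polynomial rate. The lower bound allows discontinuous policies and families that depend on the class sizes. The upper bound rests on a result of independent interest: the worst-case loss of stationary $L$-Lipschitz policies in MFC is $L^{-\alpha+o(1)}$, whatever the numbers of classes, states and actions. Finally, if policies observe only the aggregate state distribution, two classes suffice to force a constant loss.
\end{abstract}

\noindent\textbf{Keywords:} multi-agent learning, heterogeneous systems, mean field control, stationary policies, lower bounds

\section{Introduction}

Vehicle fleets, power grids and epidemics involve so many agents that their joint state space cannot be searched. Mean field control (MFC) replaces the agents by their distribution, which evolves deterministically when the population is infinite. Its usual application to cooperative multi-agent reinforcement learning (MARL) has three steps. One fixes a family of policies, such as the neural networks of a given architecture. One then maximizes the infinite-population value over this family, starting from the observed initial distribution. Finally, one hands the optimizer to the finite population.

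\citet{mondal2022} analysed this procedure for $N$ agents divided into classes of sizes $N_1,\dots,N_K$. Their Theorem 1 shows that the finite and infinite population values of an $L_Q$-Lipschitz policy differ by $\mathcal O(\sigma)$, where $\sigma=\frac1N\sum_k\sqrt{N_k}$, provided that
\begin{equation}\label{eq:source}
\gamma\big[(1+L_Q)+L_P(2+L_Q)\big]<1 .
\end{equation}
Here $\gamma$ is the discount factor and $L_P$ is the Lipschitz constant of the transition law. In their Section 8 they pass to stationary policies, invoking the classical fact that these suffice in discounted problems \citep{puterman}. They then compare the output of their algorithm with the best member of the family.

The stationary policy supplied by the classical theory is, however, discontinuous in general, while \eqref{eq:source} forces $L_Q<1/\gamma-1$. The best member of the family may therefore be far from optimal. One might hope to repair this by letting the family grow with the population, or by replacing Lipschitz continuity with a better condition, while keeping an error that is polynomial in $\sigma$. We show that no such repair exists, and we identify the rate that can be attained.

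The obstruction is that a stationary policy has no clock. If the population visits two nearby distributions that call for different actions, a good stationary policy must change steeply between them. In another system, the same steepness amplifies the sampling noise of the finite population at every step. A family that serves all systems must balance these two effects.

\subsection{Key Contributions}

We define the \emph{guarantee} of a family as the smallest $R$ such that, in every system, each member that is $\epsilon$-optimal within the family for MFC is $(R+\epsilon)$-optimal for MARL. Theorem \ref{thm:main} finds the best guarantee over all stationary families, including the constant in the exponent. For a single class and $\gamma(1+L_P)\le1$, a range that contains \eqref{eq:source}, it equals
\[
\exp\Big(-(1+o(1))\sqrt{\tfrac12\log(1/\gamma)\log N}\Big).
\]
Accuracy $\epsilon$ thus requires $\epsilon^{-\Theta(\log(1/\epsilon))}$ agents rather than $\epsilon^{-2}$. The theorem covers all discount factors and all class sizes. It applies to interaction through joint distributions and to interaction through per-class distributions. We also show that a stationary family with a polynomial approximation error must miss the optimum by a constant (Corollary \ref{cor:poly}).

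The upper bound requires the exact price of stationarity in the mean field problem. Theorem \ref{thm:price} shows that stationary $L$-Lipschitz policies lose $L^{-\alpha+o(1)}$ in the worst case, with $\alpha$ as in the abstract. Its main ingredient is Lemma \ref{lem:sep}, which holds for Lipschitz control systems on any metric space. It produces a nearly optimal trajectory on which states with different controls approach one another at an arbitrarily small exponential rate.

Two further examples complete the picture. For Lipschitz families, the lower bound holds for \emph{every} mean field optimizer, so that breaking ties carefully does not help (Theorem \ref{thm:ties}). When policies observe only the aggregate distribution, as in the third scenario of \citet{mondal2022}, the loss need not vanish at all (Theorem \ref{thm:agg}).

These results do not contradict the approximation theorems of \citet{mondal2022}. They are worst-case statements about families chosen before the system is known. A stationary policy tailored to a known system can achieve a polynomial rate, as we explain in Section \ref{sec:main}.

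\section{Related Work}

\textbf{Approximation within a Policy Family:} \citet{gu2021} proved an $\mathcal O(1/\sqrt N)$ bound for homogeneous agents, and \citet{mondal2022} treated several classes. Optimal stationary policies exist in MFC \citep{carmona2023,cui2024}. The transfer to finite populations in \citet{cui2024} assumes that such a policy lies in a given equi-Lipschitz family. We are not aware of an earlier rate, upper or lower, for the guarantee of stationary families when no such assumption is made.

\textbf{Convergence of Optimal Values:} \citet{motte2023} obtained polynomial rates at every discount factor by proving H\"older continuity of the optimal value and comparing Bellman operators. Our Lemmas \ref{lem:cont} and \ref{lem:approx} adapt their argument and that of \citet{mondal2022}. See \citet{mekkaoui2026} for non-exchangeable agents and \citet{munoz2026} for optimal rates in continuous time. The near-optimality of time-dependent policies that ignore the distribution is due to \citet{mondal2022local}.

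\textbf{Lower Bounds:} The closest construction is that of \citet{yardim2024} for mean field games. They combine binomial anti-concentration with an expansive transition law to drive the finite population away from its limit, and we use the same idea. In our setting the expansion must be extracted from an arbitrary, possibly discontinuous, policy, and its rate is unbounded. \citet{huang2024} proved lower bounds of a different kind, on the sample complexity of MFC.

\textbf{Stationary Feedback:} Discontinuous feedback has a classical role in nonlinear stabilization \citep{clarke1997}. Under partial observation, stationary policies can be worse than time-dependent ones \citep{singh1994}, and Theorem \ref{thm:agg} is a population version of that phenomenon. One step of Lemma \ref{lem:sep} closes a near return into a periodic pattern, a device familiar from ergodic optimization \citep{contreras2016}.

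\section{Model for Heterogeneous Cooperative MARL}

There are $K$ classes. Class $k\in[K]$ has $N_k$ agents, and we write $\bN=(N_k)_k$, $N=\sum_kN_k$ and $\theta_k=N_k/N$. The state space $\X\supseteq\{0,1,2,3\}$ and the action space $\U\supseteq\{0,1\}$ are finite. At time $t$, the empirical state and action distributions of the individual classes are collected in
\[
\mu_t^{\bN}\in\Z\triangleq\mathcal P(\X)^K,\qquad \nu_t^{\bN}\in\mathcal P(\U)^K .
\]
An agent of class $k$ with state $x$ and action $u$ receives $r_k(x,u,\mu_t^{\bN},\nu_t^{\bN})$ and moves to a state drawn from $P_k(x,u,\mu_t^{\bN},\nu_t^{\bN})$. The moves are independent given all current states and actions.

To treat two forms of interaction at once, we fix positive weights $w_k$ with $\sum_kw_k=1$ and $\theta_k\le Ww_k$. For $K$-tuples of distributions, define
\[
d(\mu,\mu')\triangleq\frac12\sum_{k\in[K]}w_k|\mu_k-\mu'_k|_1,\qquad\text{and let}\qquad \sigma\triangleq\sum_{k\in[K]}\frac{w_k}{\sqrt{N_k}} .
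\]
A \emph{system} is a collection $(r_k,P_k)_{k\in[K]}$ that satisfies the following assumption.

\begin{assumption}\label{ass}
For given constants $M_R,L_R,L_P>0$ and all arguments,
\begin{align*}
(a)&\quad |r_k(x,u,\mu,\nu)|\le M_R,\\
(b)&\quad |r_k(x,u,\mu,\nu)-r_k(x,u,\mu',\nu')|\le 2L_R\,[d(\mu,\mu')+d(\nu,\nu')],\\
(c)&\quad |P_k(x,u,\mu,\nu)-P_k(x,u,\mu',\nu')|_1\le 2L_P\,[d(\mu,\mu')+d(\nu,\nu')].
\end{align*}
\end{assumption}

For $w=\theta$ and $W=1$, the quantity $2d$ is the $L_1$ distance between joint distributions over states (or actions) and classes. This is Assumption 1 of \citet{mondal2022}, and $\sigma=\frac1N\sum_k\sqrt{N_k}$.\footnote{Their functions are also defined at joint distributions whose class marginal is not $\theta$. These never occur, and all our constructions extend to them by the same formulas.} For $w_k=1/K$ and $W=K$ we recover their Assumption 2, with their Lipschitz constants multiplied by $K$, and $\sigma=\frac1K\sum_k1/\sqrt{N_k}$.

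The parameters $\gamma\in(0,1)$, $M_R$, $L_R$, $L_P$, $W$, $|\X|$ and $|\U|$ are fixed throughout. Positive constants $c,C$ may depend on them and on auxiliary exponents, and may change from line to line. They do not otherwise depend on $K$, $\bN$ or $w$. In particular, $K$ is unrestricted when $w=\theta$.

\section{Policy, Value Function and Mean Field Limit}

\subsection{Policy and Value Function}

A \emph{control} $h\in\mathcal H\triangleq\mathcal P(\U)^{\X\times[K]}$ assigns an action distribution $h_k(x)$ to each class and state. We put $\|h-h'\|\triangleq\frac12\max_{k,x}|h_k(x)-h'_k(x)|_1$. A \emph{policy} $\pi$ is a sequence of arbitrary maps $\pi^t:\Z\to\mathcal H$. At time $t$, the agents draw their actions independently according to $\pi^t(\mu_t^{\bN})$.

The policy is \emph{stationary} if $\pi^t$ does not depend on $t$. It is \emph{$L$-Lipschitz} if $\|\pi^t(\mu)-\pi^t(\mu')\|\le L\,d(\mu,\mu')$ for all $t,\mu,\mu'$. We write $\Pi_L$ for the family of all stationary $L$-Lipschitz policies. For $w=\theta$, the constant $L$ is the $L_Q$ of \eqref{eq:source}.

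For initial states $\mathbf x_0$, let $v^{\bN}(\mathbf x_0,\pi)$ be the expected $\gamma$-discounted sum of the rewards, averaged over the $N$ agents. Let $v^{\bN}_*(\mathbf x_0)$ be its supremum over all policies. The \emph{regret} of $\pi$ is
\[
\Reg(\mathbf x_0,\pi)\triangleq v_*^{\bN}(\mathbf x_0)-v^{\bN}(\mathbf x_0,\pi).
\]

\subsection{Mean Field Limit for $K$ Classes}

For $\mu\in\Z$ and $h\in\mathcal H$, let $\omega_k(x,u)=\mu_k(x)h_k(x)(u)$. The mean field action distribution, next state distribution and reward are
\begin{align*}
\nu_k^{\MF}(\mu,h)&\triangleq\sum_x\omega_k(x,\cdot),\\
P_k^{\MF}(\mu,h)&\triangleq\sum_{x,u}\omega_k(x,u)\,P_k\big(x,u,\mu,\nu^{\MF}(\mu,h)\big),\\
r^{\MF}(\mu,h)&\triangleq\sum_k\theta_k\sum_{x,u}\omega_k(x,u)\,r_k\big(x,u,\mu,\nu^{\MF}(\mu,h)\big).
\end{align*}
A policy generates $h_t=\pi^t(\mu_t)$ and $\mu_{t+1}=P^{\MF}(\mu_t,h_t)$. Its value is $v^{\MF}(\mu_0,\pi)\triangleq\sum_t\gamma^tr^{\MF}(\mu_t,h_t)$, and $v_*^{\MF}(\mu_0)$ is the supremum over all policies. When $\mathbf x_0$ and $\mu_0$ appear together, $\mu_0$ is the empirical distribution of $\mathbf x_0$.

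\section{The Best Guarantee of a Stationary Policy Family}\label{sec:main}

The \emph{guarantee} of a nonempty family $\Pi$ of policies is
\begin{equation}\label{eq:R}
\mathcal R(\Pi)\triangleq\sup\Big\{\Reg(\mathbf x_0,\pi)-\Big[\sup_{\pi'\in\Pi}v^{\MF}(\mu_0,\pi')-v^{\MF}(\mu_0,\pi)\Big]\Big\},
\end{equation}
where the outer supremum is over all systems, all $\mathbf x_0$ and all $\pi\in\Pi$. The term in square brackets is the optimization error of $\pi$ in the mean field problem. Thus $\mathcal R(\Pi)$ is what must be added to that error to bound the regret. Define
\[
\alpha\triangleq\min\Big\{1,\frac{\log(1/\gamma)}{\log(1+L_P)}\Big\},\qquad \Lambda\triangleq\sqrt{\alpha\log(1/\gamma)\log(1/\sigma)} .
\]

\begin{theorem}\label{thm:main}
As $\sigma\to0$,
\[
\inf_{\Pi}\mathcal R(\Pi)=\exp\big(-(1+o(1))\Lambda\big),
\]
where the infimum is over all nonempty families of stationary policies. The rate is attained by $\Pi_L$ with $L=\exp(\Lambda/\alpha)$. The $o(1)$ term is bounded by a function of $\sigma$ and the fixed parameters alone.
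\end{theorem}

The family in Theorem \ref{thm:main} may depend on the class sizes and on all the fixed parameters, and its members need not be continuous. Hence no choice of parametrization or of regularity condition gives a polynomial guarantee. To leading order in the exponent, Lipschitz families are already the best choice.

The same construction shows what a polynomial approximation theorem costs.

\begin{corollary}\label{cor:poly}
For every $b>0$ there is $c_b>0$ such that the following holds for all sufficiently small $\sigma$. Let $\Pi$ be a stationary family with $|v^{\bN}(\mathbf x_0,\pi)-v^{\MF}(\mu_0,\pi)|\le\sigma^b$ for all systems, all $\mathbf x_0$ and all $\pi\in\Pi$. Then there are a system and initial states for which every $\pi\in\Pi$ has regret at least $c_b$.
\end{corollary}

Two comparisons locate the source of the loss. Both follow from Lemma \ref{lem:approx}, and both are essentially known \citep{mondal2022local,motte2023}. First, the family of time-dependent $0$-Lipschitz policies contains a mean field optimum for every system. Its guarantee is $\mathcal O(\sigma^a)$ for each $a\in(0,1]$ with $\gamma(1+2L_P)^a<1$, and in particular it is $\mathcal O(\sigma)$ under \eqref{eq:source}. Second, the stationary policy obtained by solving the Bellman equation of a given system at \emph{every} distribution has polynomially small regret in that system. The slow rate is therefore the cost of combining a fixed stationary family with optimization from one initial distribution.

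\subsection{Proof Outline}

The proof is in Appendix \ref{app:main}. It proceeds as follows.

\textit{Step 0:} Up to a power of $\sigma$, the regret of any policy is the discounted sum of the mean field Bellman gaps along its finite-population trajectory (Lemma \ref{lem:approx}).

\textit{Step 1:} We build a system that visits two distributions at distance about $\delta$ and demands opposite actions at them. A mistake seeds an epidemic whose discounted cost is about $\delta^\alpha$. A family with a smaller guarantee must contain a steep policy (Lemma \ref{lem:steep}).

\textit{Step 2:} Given any steep policy, we find a distribution at which its response grows at all scales above the noise. We build a second system in which the policy rests at this distribution and is exactly optimal for MFC. In the finite population, noise of size $\sigma$ is multiplied by about $1/\delta$ per step, which costs about $\gamma^{\log(1/\sigma)/\log(1/\delta)}$ (Lemma \ref{lem:amp}).

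\textit{Step 3:} Equating the two costs gives the lower bound.

\textit{Step 4:} For $\Pi_L$, noise grows by a factor $\mathcal O(L)$ per step, and Theorem \ref{thm:price} below bounds the mean field loss by $L^{-\alpha+o(1)}$. The same balance gives the upper bound.

\section{The Price of Stationary Lipschitz Policies}

We now consider the mean field problem alone. Let
\[
\mathcal E(L)\triangleq\sup\Big\{v_*^{\MF}(\mu_0)-\sup_{\pi\in\Pi_L}v^{\MF}(\mu_0,\pi)\Big\},
\]
where the outer supremum is over all systems and all $\mu_0\in\Z$.

\begin{theorem}\label{thm:price}
As $L\to\infty$, we have $\mathcal E(L)=L^{-\alpha+o(1)}$. The $o(1)$ term is bounded by a function of $L,\gamma,M_R,L_R,L_P$ and $W$ alone.
\end{theorem}

The upper bound does not follow from smoothing an optimal policy. Mixtures of good controls can be bad, so smoothing creates a thin layer of bad decisions, and the controlled trajectory may enter this layer. Moving the layer changes the trajectory. A natural alternative is to copy the control of a nearby earlier state. With that rule the distance between states with different controls can halve at each step, and the resulting exponent tends to zero as $\gamma\to1$, even when $\alpha=1$. Lemma \ref{lem:sep} replaces the halving by an arbitrarily slow exponential decay. Its proof is by contradiction, and we do not obtain a useful rate for the $o(1)$ terms in Theorems \ref{thm:main} and \ref{thm:price}.

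The guarantee \eqref{eq:R} covers every mean field optimizer, so the lower bound in Theorem \ref{thm:main} exhibits only one bad optimizer. For Lipschitz families, all of them can be bad.

\begin{theorem}\label{thm:ties}
Let $K=1$ and $0\le L=L(N)=o(\sqrt N)$. There are systems and initial states such that every maximizer of $v^{\MF}(\mu_0,\cdot)$ over $\Pi_L$ has regret at least $\exp(-(1+o(1))\Lambda)$ as $N\to\infty$.
\end{theorem}

\section{A Constant Loss when Policies Depend on Aggregate Distributions}

In the third scenario of \citet{mondal2022}, namely their Assumption 5, rewards, transitions and policies see the population only through the aggregates $\sum_k\theta_k\mu_k$ and $\sum_k\theta_k\nu_k$. With several classes, the aggregate state distribution is not a Markov state. The restriction to stationary policies is then more costly.

\begin{theorem}\label{thm:agg}
Let $w=\theta$. Suppose the classes can be split into two groups with at least $n$ agents each, where $1\le n\le N/4$. There are a system with aggregate interaction and initial states such that every stationary policy depending on $\mu$ only through $\sum_k\theta_k\mu_k$ has regret at least $\gamma\min\{M_R,L_R\}\,n/N$.
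\end{theorem}

For two classes of equal size, this loss stays bounded away from zero as $N$ grows, even if the policy is tailored to the system. The transitions in the example do not depend on the population, so no discount condition can exclude it.

\section{Conclusions}

We determined the best guarantee that optimization over a fixed stationary family in MFC provides for cooperative heterogeneous MARL. It decays more slowly than every power of the sampling error, and under aggregate observation it need not decay at all. Giving the policy access to the time index restores a polynomial rate. Finding the order of the subpolynomial factor in Theorem \ref{thm:price} remains open.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The proofs of Lemmas \ref{lem:cont}--\ref{lem:amp} are in Appendices \ref{app:cont}--\ref{app:amp}. We write
\[
\bar\mu(x)\triangleq\sum_kw_k\mu_k(x),\qquad \bar\nu\triangleq\sum_kw_k\nu_k(1),\qquad c_R\triangleq\min\{M_R,L_R\}.
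\]
Both $\bar\mu(x)$ and $\bar\nu$ are $1$-Lipschitz for $d$. An exponent $a\in(0,1]$ is \emph{admissible} if $\gamma(1+L_P)^a<1$. Every $a\in(0,\alpha)$ is admissible. Below, $a$ always denotes an admissible exponent.

\subsection{Continuity and Approximation Lemmas}

Define the Bellman gap
\[
G(\mu,h)\triangleq v_*^{\MF}(\mu)-r^{\MF}(\mu,h)-\gamma v_*^{\MF}\big(P^{\MF}(\mu,h)\big).
\]

\begin{lemma}\label{lem:cont}
The following hold, with $C$ independent of $|\X|$ and $|\U|$.
\begin{align*}
(a)&\quad d\big(\nu^{\MF}(\mu,h),\nu^{\MF}(\mu',h')\big)\le d(\mu,\mu')+\|h-h'\|,\\
(b)&\quad d\big(P^{\MF}(\mu,h),P^{\MF}(\mu',h')\big)\le(1+2L_P)\,d(\mu,\mu')+(1+L_P)\|h-h'\|,\\
(c)&\quad |r^{\MF}(\mu,h)-r^{\MF}(\mu',h')|\le C\,[d(\mu,\mu')+\|h-h'\|],\\
(d)&\quad |v_*^{\MF}(\mu)-v_*^{\MF}(\mu')|+|G(\mu,h)-G(\mu',h)|\le C\,d(\mu,\mu')^a .
\end{align*}
\end{lemma}

By the Bellman equation, $0\le G\le C$ and $\inf_hG(\mu,h)=0$. By continuity and compactness, we may fix a map $h^*:\Z\to\mathcal H$ with $G(\mu,h^*(\mu))=0$. Telescoping gives
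\begin{equation}\label{eq:tele}
v_*^{\MF}(\mu_0)-v^{\MF}(\mu_0,\pi)=\sum_{t\ge0}\gamma^tG(\mu_t,h_t).
\end{equation}

\begin{lemma}\label{lem:approx}
For every system, all initial states and every policy $\pi$,
\begin{align*}
(a)&\quad |v_*^{\bN}(\mathbf x_0)-v_*^{\MF}(\mu_0)|\le C\sigma^a,\\
(b)&\quad \Big|\Reg(\mathbf x_0,\pi)-\sum_{t\ge0}\gamma^t\,\E\, G\big(\mu_t^{\bN},\pi^t(\mu_t^{\bN})\big)\Big|\le C\sigma^a .
\end{align*}
If $\pi$ is $L$-Lipschitz and $S_L\triangleq(1+2L_P)+(1+L_P)L$, then, with $C$ independent of $L$,
\[
(c)\quad |v^{\bN}(\mathbf x_0,\pi)-v^{\MF}(\mu_0,\pi)|\le C\sum_{t\ge0}\gamma^t\min\{1,\sigma S_L^{t+1}\}.
\]
\end{lemma}

\subsection{Lower Bound Lemmas}

Fix a stationary policy $\pi$. For $\xi\in\mathcal P(\X)$, a \emph{$\xi$-sample} is obtained by drawing the states of all $N$ agents independently from $\xi$ and then drawing their actions according to $\pi$. We write $\Prob_\xi$ and $\E_\xi$ for the law of the resulting empirical distributions $(\mu,\nu)$.

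We call $\pi$ \emph{$(\delta,\eta)$-steep} if there are $\xi_0,\xi_1\in\mathcal P(\{0,1,2\})$ such that
\begin{equation}\label{eq:steep}
\tfrac12|\xi_0-\xi_1|_1\le2\delta,\qquad \xi_0(1),\xi_1(1)\in[\tfrac14,\tfrac12],\qquad \E_{\xi_0}[\bar\nu]+\E_{\xi_1}[1-\bar\nu]<\eta/4 .
\end{equation}
In the next two lemmas, all agents start in state $3$.

\begin{lemma}\label{lem:steep}
For each $\alpha'>\alpha$ there are $c,C,\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, some system has the following properties.

(a) If $4\delta(1+L)\le1$, then $v_*^{\MF}(\mu_0)-v^{\MF}(\mu_0,\pi)\ge c\,\delta^{\alpha'}$ for every $\pi\in\Pi_L$.

(b) For every $\eta>0$, every stationary policy that is not $(\delta,\eta)$-steep has regret at least $c\,\eta\,\delta^{\alpha'}-C\sigma^a/\delta^2$.
\end{lemma}

\begin{lemma}\label{lem:amp}
Let $0<\eta\le1/16$ and $0<\delta\le L_P/32$. For every $(\delta,\eta)$-steep policy $\pi$, there is a system in which $v^{\MF}(\mu_0,\pi)=v_*^{\MF}(\mu_0)=0$ and
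\[
v^{\bN}(\mathbf x_0,\pi)\le-\frac{c_R\gamma\eta}{12}\,[\gamma(1-\eta)]^T,\qquad\text{where}\quad T\triangleq\Big\lceil\frac{\log(8/\sigma)}{\log(L_P/(16\delta))}\Big\rceil .
\]
\end{lemma}

\subsection{Proof of the Theorem}

\emph{Lower bound.} Fix $\alpha'>\alpha$ and $\eta\in(0,1/16]$, and put
\[
\Lambda'=\sqrt{\alpha'\log\frac1{\gamma(1-\eta)}\,\log\frac1\sigma},\qquad \delta=\exp(-\Lambda'/\alpha').
\]
For small $\sigma$ both lemmas apply, and $\sigma^a/\delta^2$ is negligible compared with $\exp(-2\Lambda')$. Let $\Pi$ be any stationary family.

Suppose that no member of $\Pi$ is $(\delta,\eta)$-steep. In the system of Lemma \ref{lem:steep}, every member then has regret at least $\exp(-(1+o(1))\Lambda')$. The square bracket in \eqref{eq:R} can be made arbitrarily small, so $\mathcal R(\Pi)$ obeys the same bound.

Suppose instead that some $\pi\in\Pi$ is $(\delta,\eta)$-steep. In the system of Lemma \ref{lem:amp}, its square bracket vanishes, and $v_*^{\bN}\ge-C\sigma^a$ by Lemma \ref{lem:approx}(a). Moreover,
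\[
T\log\frac1{\gamma(1-\eta)}=(1+o(1))\,\frac{\alpha'\log(1/\sigma)}{\Lambda'}\log\frac1{\gamma(1-\eta)}=(1+o(1))\Lambda' .
\]
Again $\mathcal R(\Pi)\ge\exp(-(1+o(1))\Lambda')$. Both bounds are uniform in $\Pi$. Letting $\alpha'\downarrow\alpha$ and $\eta\downarrow0$ proves the lower bound.

\emph{Upper bound.} Let $L=\exp(\Lambda/\alpha)$. For $\pi\in\Pi_L$, the expression inside the supremum in \eqref{eq:R} equals
\[
\big[v_*^{\bN}-v_*^{\MF}\big]+\Big[v_*^{\MF}-\sup_{\pi'\in\Pi_L}v^{\MF}(\mu_0,\pi')\Big]+\big[v^{\MF}(\mu_0,\pi)-v^{\bN}(\mathbf x_0,\pi)\big].
\]
By Lemma \ref{lem:approx}(a) and (c), for every integer $T\ge0$,
\[
\mathcal R(\Pi_L)\le C\sigma^a+\mathcal E(L)+C\big(\sigma S_L^T+\gamma^T\big).
\]
Take $T=\lfloor(\log(1/\sigma)-\Lambda)/\log S_L\rfloor$. Then $\sigma S_L^T\le\exp(-\Lambda)$. Since $\log S_L=(1+o(1))\Lambda/\alpha$, we also have $T\log(1/\gamma)=(1+o(1))\Lambda$. Finally, $\mathcal E(L)=\exp(-(1+o(1))\Lambda)$ by Theorem \ref{thm:price}, which is proved in Appendix \ref{app:price}. \qed

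\subsection{Proof of Corollary \ref{cor:poly}}

Take $\eta=1/16$ and $\alpha'=2$. Fix $\delta\le\min\{\delta_0,L_P/32\}$ so small that
\[
\log\frac1{\gamma(1-\eta)}\le\frac b2\log\frac{L_P}{16\delta}.
\]
By Lemma \ref{lem:amp}, a $(\delta,\eta)$-steep policy has approximation error at least $c\sigma^{b/2}$ in some system. For small $\sigma$, the family $\Pi$ therefore contains no such policy. Since $\delta$ is fixed, Lemma \ref{lem:steep}(b) gives the claim. \qed

\section{Proof of Theorem \ref{thm:price}}\label{app:price}

\subsection{A Separation Lemma}

Fix $S\ge2$. An \emph{$S$-structure} consists of a metric space $(Z,d)$, a set $H$, an $S$-Lipschitz map $f_h:Z\to Z$ for each $h\in H$, and an arbitrary map $h^*:Z\to H$. A \emph{pair} $(z,h)\in Z\times H$ has position $z$, label $h$ and \emph{defect}
\[
g(z,h)\triangleq\inf\{d(z,z'):h^*(z')=h\}.
\]
The distance between two pairs means the distance between their positions. For $s>0$ and $b\ge0$, a set of pairs, possibly empty or infinite, is \emph{$(s,b)$-regular} if all its defects are at most $b$ and any two of its pairs with different labels are at distance at least $s$. A \emph{run from $z$} is a finite or infinite sequence of pairs $(z_j,h_j)_{j\ge0}$ with $z_0=z$ and $z_{j+1}=f_{h_j}(z_j)$.

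\begin{lemma}\label{lem:sep}
For every $\lambda>0$ there is $C=C(\lambda,S)$ with the following property. In every $S$-structure, for every $z\in Z$ and $s>0$, there is an infinite run from $z$ whose first $j$ pairs form an $(s2^{-\lambda j-C},Cs)$-regular set for every $j$.
\end{lemma}

The proof is in Appendix \ref{app:sep}.

\subsection{Proof of the Theorem}

The lower bound follows from Lemma \ref{lem:steep}(a) with $\delta=1/(4(1+L))$, on letting $\alpha'\downarrow\alpha$.

For the upper bound, fix $\lambda>0$ and $a\in(0,\alpha)$. By Lemma \ref{lem:cont}(b), the maps $f_h=P^{\MF}(\cdot,h)$ on $\Z$, together with the optimal selector $h^*$, form an $S$-structure with $S=2+2L_P$. Lemma \ref{lem:cont}(d) gives $G\le Cg^a$. Apply Lemma \ref{lem:sep} from $\mu_0$, with
\[
T=\Big\lceil\frac{\log L}{\log(1/\gamma)}\Big\rceil,\qquad s=\frac2L\,2^{\lambda T+C(\lambda,S)} .
\]
The first $T$ pairs $(\mu_t,h_t)$ of the run form a $(2/L,Cs)$-regular set.

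For each label $h$ occurring among them, let $Z_h$ be the set of its positions, and let $\varphi_h(\mu)=(1-L\,d(\mu,Z_h))_+$. At any $\mu$, at most one $\varphi_h$ is positive. Hence
\[
\pi(\mu)\triangleq h_0+\sum_h\varphi_h(\mu)(h-h_0)
\]
belongs to $\mathcal H$. If $\varphi_h(\mu)>0$ and $\varphi_{h'}(\mu')>0$ with $h\ne h'$, then
\[
\|\pi(\mu)-\pi(\mu')\|\le\varphi_h(\mu)+\varphi_{h'}(\mu')=2-L\,[d(\mu,Z_h)+d(\mu',Z_{h'})]\le L\,d(\mu,\mu'),
\]
because $d(Z_h,Z_{h'})\ge2/L$. In the remaining cases at most one of the $L$-Lipschitz functions $\varphi_h$ is involved, and the same bound holds. Thus $\pi\in\Pi_L$.

The policy $\pi$ reproduces the first $T$ steps of the run. By \eqref{eq:tele}, its loss is at most
\[
Cs^a+C\gamma^T\le C\,L^{-a\left(1-\lambda\log2/\log(1/\gamma)\right)}+C/L .
\]
None of the constants depends on $|\X|$ or $|\U|$. Let $\lambda\downarrow0$ and $a\uparrow\alpha$. \qed

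\section{Proof of Theorem \ref{thm:ties}}

Here $\sigma=1/\sqrt N$. It suffices to prove the bound with $1+o(1)$ replaced by an arbitrary constant larger than one. Put $L_0=\exp(\Lambda/\alpha)$.

\emph{The case $L\le L_0$.} Let $\delta=1/(4(1+L_0))$. If $\frac12|\xi_0-\xi_1|_1\le2\delta$, the states in the two samples can be coupled so that $\E\,d(\mu,\mu')\le2\delta$. For $\pi\in\Pi_L$, Lemma \ref{lem:cont}(a) then gives $\E_{\xi_1}[\bar\nu]-\E_{\xi_0}[\bar\nu]\le2\delta(1+L)\le1/2$. So no member of $\Pi_L$ is $(\delta,1/16)$-steep. Lemma \ref{lem:steep}(b), with $\alpha'$ close to $\alpha$, gives the claim.

\emph{The case $L>L_0$.} All agents start in state $3$. There they receive zero and move to a $\mathrm{Bernoulli}(\frac12-\frac1L)$ state. Put $z(\nu)=\min\{\bar\nu,1-\bar\nu\}$. An agent in any other state moves to a $\mathrm{Bernoulli}(\frac12-\beta)$ state, where
\[
\beta=\min\{1/(2L),\,L_P\,z(\nu)\}.
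\]
Its reward is $-c_R$ times the sup-norm distance from $(\bar\mu(1),\bar\nu)$ to the set $\{(\frac12-\frac1L,0),(\frac12,1)\}$. This reward is at most $-c_Rz(\nu)$, and Assumption \ref{ass} holds.

After time zero, only states $0$ and $1$ are occupied. A stationary policy has mean field value zero exactly when agents in both states play action $1$ with probability zero at $\bar\mu(1)=\frac12-\frac1L$ and with probability one at $\bar\mu(1)=\frac12$. The family $\Pi_L$ contains such a policy. Its Lipschitz constraint forces every maximizer to play action $1$ with probability $1-Ly$ at $\bar\mu(1)=\frac12-y$, for $0\le y\le1/L$.

Run any maximizer in the finite population. For $t\ge2$, let $\beta_t\in[0,1/(2L)]$ be the parameter used to draw the states at time $t$. Put $y_t=\frac12-\bar\mu_t^{\bN}(1)$ and $z_t=z(\nu_t^{\bN})$. Fix $R\ge4$ and take $N$ large. Recall that $L\to\infty$ and $L\sigma\to0$.

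Suppose $\beta_t\ge R\sigma$. Two applications of Chebyshev's inequality show that, with conditional probability at least $1-8/R^2$,
\[
|y_t-\beta_t|\le\beta_t/4\qquad\text{and}\qquad|1-\bar\nu_t^{\bN}-Ly_t|\le L\beta_t/4 .
\]
On this event $L\beta_t/2\le1-\bar\nu_t^{\bN}\le3/4$, and therefore
\begin{equation}\label{eq:grow}
z_t\ge L\beta_t/2,\qquad \beta_{t+1}\ge\min\{1/(2L),\,L_PL\beta_t/2\}\ge R\sigma .
\end{equation}

Suppose instead that $\beta_2<R\sigma$. By the Berry--Esseen theorem, $y_2-\beta_2\in[\sigma,2\sigma]$ with conditional probability at least $c$. In that case $L\sigma\le Ly_2\le1/4$. Chebyshev's inequality then gives $z_2\ge L\sigma/2$ with probability at least $1/2$, which implies $\beta_3\ge R\sigma$. Combining the two possibilities for $\beta_2$, we get $\Prob(\beta_3\ge R\sigma)\ge c$.

Let $T=\lceil\log(1/\sigma)/\log(L_PL_0/2)\rceil$. Iterating \eqref{eq:grow}, we have $\beta_{T+3}=1/(2L)$ and $z_{T+3}\ge1/4$ with probability at least $c(1-8/R^2)^{T+1}$. By Lemma \ref{lem:approx}(a), the regret is at least
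\[
c\,[\gamma(1-8/R^2)]^T-C\sigma^a .
\]
Since $T\log(1/\gamma)=(1+o(1))\Lambda$ and $R$ is arbitrary, the claim follows. \qed

\section{Proof of Theorem \ref{thm:agg}}

Start $n$ agents of the first group in state $0$ and $n$ agents of the second group in state $1$. Call them \emph{clock agents}. They form a fraction $\beta=2n/N\le1/2$ of the population. All other agents start in state $2$ and are called \emph{idle}. States $0$ and $1$ are exchanged at every step, and all other states are absorbing. The aggregate state distribution is therefore constant.

An agent in state $x\in\{0,1\}$ has target $x$ if it belongs to the first group, and target $1-x$ otherwise. Thus every clock agent has target $t\bmod2$ at time $t$. It receives $-c_R$ if $\mathbf 1\{u=1\}$ differs from its target, and zero otherwise. Agents in other states receive $-c_R|\mathbf 1\{u=1\}-\bar\nu|$. The policy under which everyone plays $t\bmod2$ earns zero, so $v_*^{\bN}=0$.

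Under a stationary policy that sees only the aggregate, the expected fraction $f$ of idle agents playing $1$ does not depend on time. Let $f_t$ be the corresponding fraction of clock agents. Then $\E\bar\nu_t^{\bN}=\beta f_t+(1-\beta)f$. By Jensen's inequality, the expected loss at time $t\in\{0,1\}$ is at least
\[
c_R\beta|f_t-t|+c_R(1-\beta)\beta|f-f_t|\ge c_R\beta(1-\beta)|f-t| .
\]
The regret is thus at least $c_R\beta(1-\beta)[f+\gamma(1-f)]\ge\gamma c_R\beta/2$. \qed

\section{Proof of Lemma \ref{lem:cont}}\label{app:cont}

Let $\omega,\omega'$ be the state-action distributions associated with $(\mu,h)$ and $(\mu',h')$, and let $\nu,\nu'$ be their action marginals. Then
\[
d(\nu,\nu')\le d(\omega,\omega')\le d(\mu,\mu')+\|h-h'\|,
\]
which is (a). Changing first the integrating measure and then the integrand gives
\begin{equation}\label{eq:onestep}
\begin{split}
d\big(P^{\MF}(\mu,h),P^{\MF}(\mu',h')\big)&\le d(\omega,\omega')+L_P[d(\mu,\mu')+d(\nu,\nu')],\\
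|r^{\MF}(\mu,h)-r^{\MF}(\mu',h')|&\le2WM_R\,d(\omega,\omega')+2L_R[d(\mu,\mu')+d(\nu,\nu')].
\end{split}
\end{equation}
These imply (b) and (c).

For (d), let $\mu,\mu',h$ be given. In each class $k$, take a maximal coupling $(x,x')$ of $\mu_k$ and $\mu_k'$, and draw $u\sim h_k(x)$. Let $h'_k(x')$ be the conditional law of $u$ given $x'$, chosen arbitrarily if $\mu_k'(x')=0$. Then $\nu'=\nu$ and $d(\omega,\omega')\le d(\mu,\mu')$.

By \eqref{eq:onestep}, any control sequence from $\mu$ can in this way be followed from $\mu'$ at distance at most $(1+L_P)^td(\mu,\mu')$ at time $t$. The values of the two sequences differ by at most
\[
C\sum_{t\ge0}\gamma^t\min\{1,(1+L_P)^td(\mu,\mu')\}\le C\,d(\mu,\mu')^a\sum_{t\ge0}[\gamma(1+L_P)^a]^t .
\]
The mean field problem is deterministic, so $v_*^{\MF}$ is a supremum over control sequences. This proves the bound for $v_*^{\MF}$. The bound for $G$ then follows from (b) and (c). \qed

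\section{Proof of Lemma \ref{lem:approx}}

By the Cauchy--Schwarz inequality, the empirical distribution of $n$ independent variables on an $m$-point set has expected $L_1$ distance at most $\sqrt{m/n}$ from its mean. This is the basic estimate of \citet{mondal2022}.

Condition on the states at time $t$, and write $\mu=\mu_t^{\bN}$, $h=\pi^t(\mu)$ and $\nu=\nu^{\MF}(\mu,h)$. The estimate gives $\E\,d(\nu_t^{\bN},\nu)\le C\sigma$. Couple the next state of each agent with a substitute drawn from $P_k(x,u,\mu,\nu)$. Given the actions, the two differ with probability at most $L_P\,d(\nu_t^{\bN},\nu)$. Given only the current states, the substitutes are independent, and their class distributions have mean $P^{\MF}(\mu,h)$. If $R_t$ denotes the average reward at time $t$, we obtain
\begin{equation}\label{eq:noise}
\E\,d\big(\mu_{t+1}^{\bN},P^{\MF}(\mu,h)\big)\le C\sigma,\qquad|\E R_t-r^{\MF}(\mu,h)|\le C\sigma .
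\end{equation}

Lemma \ref{lem:cont}(d) and Jensen's inequality now give
\[
\Big|\E\,G\big(\mu_t^{\bN},\pi^t(\mu_t^{\bN})\big)-\E\big[v_*^{\MF}(\mu_t^{\bN})-R_t-\gamma v_*^{\MF}(\mu_{t+1}^{\bN})\big]\Big|\le C\sigma^a .
\]
Multiplying by $\gamma^t$ and summing, we find that $\sum_t\gamma^t\E\,G$ is within $C\sigma^a$ of $v_*^{\MF}(\mu_0)-v^{\bN}(\mathbf x_0,\pi)$. The sum is nonnegative for every policy and vanishes for $\pi^t=h^*$. This proves (a), and (b) follows.

For (c), let $D_t=\E\,d(\mu_t^{\bN},\mu_t)$. By \eqref{eq:noise} and Lemma \ref{lem:cont}(b), we have $D_0=0$ and $D_{t+1}\le S_LD_t+C\sigma$. Since $S_L-1\ge2L_P$, it follows that $D_t\le C\sigma S_L^t$. The expected rewards at time $t$ thus differ by at most $C\sigma+C(1+L)D_t\le C\sigma S_L^{t+1}$. They also differ by at most $2M_R$. \qed

\section{Proof of Lemma \ref{lem:steep}}

\subsection{The System}

Fix $\epsilon\in(0,\min\{1,L_P/2\})$. If $\alpha<1$, then $\gamma(1+L_P)=(1+L_P)^{1-\alpha}$, and we take $\epsilon$ so small that
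\begin{equation}\label{eq:eps}
\gamma(1+L_P-2\epsilon)\ge(1+L_P)^{1-\alpha'} .
\end{equation}
For small $\delta\le1/4$, define
\begin{align*}
\zeta(\mu,\nu)&=\bar\nu\Big(\frac\delta2-\Big|\bar\mu(1)-\frac14\Big|\Big)_++(1-\bar\nu)\Big(\frac\delta2-\Big|\bar\mu(1)-\frac14-\delta\Big|\Big)_+,\\
q(\mu,\nu)&=\min\big\{\tfrac12,\ (L_P-\epsilon)\bar\mu(2)+\epsilon\,\zeta(\mu,\nu)\big\}.
\end{align*}
The function $\zeta$ measures mistakes: action $1$ is wrong near $\bar\mu(1)=\frac14$ and is required near $\bar\mu(1)=\frac14+\delta$. It takes values in $[0,\delta/2]$ and is $1$-Lipschitz in each argument.

All classes behave alike. An agent in state $3$ moves to state $1$ with probability $\frac14$ and to state $0$ otherwise. Call this law $\xi_0$. State $2$, which we think of as infected, is absorbing. From any other state, an agent moves to $1$ with probability $\frac14+\delta$, to $2$ with probability $q$, and to $0$ otherwise. Every agent receives $-c_R\bar\mu(2)$. Since $q$ is $L_P$-Lipschitz in each argument, Assumption \ref{ass} holds.

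\subsection{The Bellman Gap}

Let $\bar\mu(3)=0$, and write $i=\bar\mu(2)$. In the mean field, the next infected mass is $i+(1-i)q$. This is at least
\[
F(i)\triangleq i+(1-i)\min\{\tfrac12,(L_P-\epsilon)i\}.
\]
The two tent functions in $\zeta$ are never positive together, so some control gives $\zeta=0$ and attains $F(i)$. The function $F$ is nondecreasing, because $1-F$ is a product of nonnegative nonincreasing functions. Writing $F^t$ for its iterates, we conclude that
\[
v_*^{\MF}(\mu)=-c_RV(i),\qquad V(i)\triangleq\sum_{t\ge0}\gamma^tF^t(i).
\]

Suppose also that $i\le\delta$, and write $\zeta=\zeta(\mu,\nu^{\MF}(\mu,h))$. For small $\delta$ the cap in $q$ is inactive, so
\[
G(\mu,h)=\gamma c_R[V(j')-V(j)],\qquad j=F(i),\quad j'=j+(1-i)\epsilon\zeta\le(2+L_P)\delta .
\]
On $[0,i_0]$, where $i_0=\epsilon/(2L_P)$, the slope of $F$ lies between $1+L_P-2\epsilon$ and $1+L_P$. Let $t_0\ge0$ be the largest integer with $(1+L_P)^{t_0}(2+L_P)\delta\le i_0$. Up to time $t_0$, the iterates of $j$ and $j'$ stay in $[0,i_0]$. All terms in the series for $V(j')-V(j)$ are nonnegative. Keeping the term $t=0$ or the term $t=t_0$ gives
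\[
V(j')-V(j)\ge\max\big\{1,[\gamma(1+L_P-2\epsilon)]^{t_0}\big\}(j'-j)\ge c\,\delta^{\alpha'-1}(j'-j).
\]
The last inequality is immediate if $\alpha=1$. If $\alpha<1$, it follows from \eqref{eq:eps}, since $(1+L_P)^{t_0}$ is of order $1/\delta$. Therefore
\begin{equation}\label{eq:gap}
G(\mu,h)\ge c\,\delta^{\alpha'-1}\zeta\big(\mu,\nu^{\MF}(\mu,h)\big)\qquad\text{if }\bar\mu(3)=0\text{ and }\bar\mu(2)\le\delta .
\end{equation}

\subsection{Proof of (a)}

Along the mean field trajectory, every class has distribution $\xi_0$ at time $1$. At time $2$, every class has mass $\frac14+\delta$ on state $1$ and at most $\delta/2$ on state $2$. Hence $d(\mu_1,\mu_2)\le2\delta$, and Lemma \ref{lem:cont}(a) gives $\bar\nu_2-\bar\nu_1\le2\delta(1+L)\le\frac12$. The values of $\zeta$ at these two times sum to $\frac\delta2(\bar\nu_1+1-\bar\nu_2)\ge\delta/4$. The claim follows from \eqref{eq:tele} and \eqref{eq:gap}.

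\subsection{Proof of (b)}

In the finite population, time $1$ is a $\xi_0$-sample, and every agent is then in state $0$ or $1$. Given the states and actions at time $1$, time $2$ is a $\xi_1$-sample \emph{for the same policy}, where $\xi_1(1)=\frac14+\delta$ and $\xi_1(2)\le\delta/2$. This is where stationarity is used. Every possible $\xi_1$ satisfies the first two conditions in \eqref{eq:steep}. Since the policy is not steep,
\[
\E\big[\bar\nu_1^{\bN}\big]+\E\big[1-\bar\nu_2^{\bN}\big]\ge\eta/4 .
\]

In any sample, $\bar\mu(x)$ has variance at most $\frac14\sum_kw_k^2/N_k\le\sigma^2/4$. By Chebyshev's inequality, each of the events
\[
B_1=\big\{|\bar\mu_1^{\bN}(1)-\tfrac14|\le\tfrac\delta4\big\},\qquad B_2=\big\{|\bar\mu_2^{\bN}(1)-\tfrac14-\delta|\le\tfrac\delta4,\ \bar\mu_2^{\bN}(2)\le\delta\big\}
\]
fails with probability at most $C\sigma^2/\delta^2$. Given the states $\mathbf x_t$, the mean of $\nu_t^{\bN}$ is $\nu^{\MF}(\mu_t^{\bN},\pi(\mu_t^{\bN}))$. By \eqref{eq:gap}, the gap at time $1$ is at least $c\,\delta^{\alpha'}\E[\bar\nu_1^{\bN}\mid\mathbf x_1]$ on $B_1$. Likewise, the gap at time $2$ is at least $c\,\delta^{\alpha'}\E[1-\bar\nu_2^{\bN}\mid\mathbf x_2]$ on $B_2$. Lemma \ref{lem:approx}(b) yields
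\[
\Reg(\mathbf x_0,\pi)\ge c\,\delta^{\alpha'}\big(\eta/4-C\sigma^2/\delta^2\big)-C\sigma^a,
\]
which implies the claim. \qed

\section{Proof of Lemma \ref{lem:amp}}\label{app:amp}

\subsection{Choice of the Resting Point}

Let $\xi_0,\xi_1$ satisfy \eqref{eq:steep}, and put $\xi_p=(1-p)\xi_0+p\xi_1$ for $p\in[0,1]$. As $\pi$ may be discontinuous, its response to a sample need not be concentrated. We therefore work with the quantile
\[
\psi(p)\triangleq\min\{y:\Prob_{\xi_p}(\bar\nu\le y)\ge\eta\}.
\]
It satisfies
\begin{equation}\label{eq:quant}
\Prob_{\xi_p}(\bar\nu\le\psi(p))\ge\eta,\qquad\Prob_{\xi_p}(\bar\nu\ge\psi(p))\ge1-\eta .
\end{equation}
Markov's inequality and \eqref{eq:steep} give $\psi(0)\le\frac14$ and $\psi(1)\ge\frac34$.

In the spirit of the rising sun lemma, choose $p^*\in[0,1]$ at which $\psi(p)-p/4$ is within $\sigma/8$ of its infimum. Then
\begin{equation}\label{eq:sun}
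\psi(p)-\psi(p^*)\ge\frac{p-p^*}4-\frac\sigma8\quad\text{for all }p\in[0,1],\qquad\psi(p^*)\le\frac12+\frac\sigma8 .
\end{equation}
The second inequality follows from the first with $p=0$.

\subsection{The System}

Let $\mu^*=(\xi_{p^*},\dots,\xi_{p^*})$, $\nu^*=\nu^{\MF}(\mu^*,\pi(\mu^*))$ and $\Gamma=L_P/(2\delta)\ge16$. Define
\[
D(\mu,\nu)\triangleq\max\{d(\mu,\mu^*),\,|\bar\nu-\bar\nu^*|\}.
\]
An agent in state $3$ receives zero and moves according to $\xi_{p^*}$. Any other agent receives $-c_RD(\mu,\nu)$ and moves according to $\xi_p$, where
\[
p=\min\{1,\ p^*+\Gamma D(\mu,\nu)\}.
\]
Since $|\xi_p-\xi_{p'}|_1\le4\delta|p-p'|$, Assumption \ref{ass} holds. Under $\pi$, the mean field stays at $(\mu^*,\nu^*)$ from time $1$ onward and earns zero. All rewards are nonpositive, so $\pi$ is optimal for MFC.

\subsection{The Initial Deviation}

Write $D_t=D(\mu_t^{\bN},\nu_t^{\bN})$ and $\Delta=\max\{\sigma/8,\ \bar\nu^*-\psi(p^*)\}$. We claim that
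\begin{equation}\label{eq:seed}
\Prob(D_1\ge\Delta)\ge\eta .
\end{equation}
Time $1$ is a $\xi_{p^*}$-sample. If $\Delta=\bar\nu^*-\psi(p^*)$, the claim follows from the first inequality in \eqref{eq:quant}.

Otherwise $\Delta=\sigma/8$. Let $Y_k$ be the absolute difference between $\xi_{p^*}(1)$ and the fraction of class $k$ in state $1$. Then $Y\triangleq\sum_kw_kY_k\le D_1$. The number $v=\xi_{p^*}(1)(1-\xi_{p^*}(1))$ lies in $[\frac3{16},\frac14]$, and the binomial moments are
\[
\E Y_k^2=\frac v{N_k},\qquad\E Y_k^4=\frac{3v^2}{N_k^2}+\frac{v(1-6v)}{N_k^3}\le\frac{3v^2}{N_k^2}.
\]
H\"older's inequality gives $\E Y_k\ge(\E Y_k^2)^{3/2}(\E Y_k^4)^{-1/2}\ge1/(4\sqrt{N_k})$, so $\E Y\ge\sigma/4$. Minkowski's inequality gives $\E Y^2\le\sigma^2/4$. By the Paley--Zygmund inequality,
\[
\Prob(Y\ge\sigma/8)\ge\frac{(\E Y)^2}{4\,\E Y^2}\ge\frac1{16}\ge\eta .
\]
This proves \eqref{eq:seed}.

\subsection{Amplification}

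Suppose $t\ge1$ and $\Delta\le D_t<\frac1{12}$. Given the past, time $t+1$ is a $\xi_p$-sample with $p=\min\{1,p^*+\Gamma D_t\}$. By \eqref{eq:quant}, with conditional probability at least $1-\eta$,
\[
D_{t+1}\ge\psi(p)-\bar\nu^*\ge\psi(p)-\psi(p^*)-\Delta .
\]
If $p<1$, then \eqref{eq:sun} bounds the right side below by $\Gamma D_t/4-2\Delta\ge\Gamma D_t/8$. If $p=1$, then \eqref{eq:sun} and $\psi(1)\ge\frac34$ bound it below by $\frac14-2\Delta\ge\frac1{12}$. In both cases,
\[
D_{t+1}\ge\min\{\tfrac1{12},\ \Gamma D_t/8\}\ge\Delta .
\]
The definition of $T$ gives $(\Gamma/8)^T\Delta\ge1$. Together with \eqref{eq:seed}, this shows that $D_t\ge\frac1{12}$ for some $t\in\{1,\dots,T+1\}$ with probability at least $\eta(1-\eta)^T$. On that event the discounted reward is at most $-c_R\gamma^{T+1}/12$, and it is never positive. \qed

\section{Proof of Lemma \ref{lem:sep}}\label{app:sep}

We show that any positive rate of decay can be improved. The idea is to follow a run with a known rate by a second run that uses only a crude rule. Either the second run returns rarely to each point of the first, and then it loses little further separation, or it reveals a short loop, which can be repeated for a long time at little cost.

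\subsection{Preliminary Observations}

For a set $A$ of pairs, let $A^{+r}$ consist of all $(z',h)$ such that $(z,h)\in A$ for some $z$ with $d(z,z')\le r$. The triangle inequality gives the first observation.

\begin{observation}\label{obs:thick}
If $A$ is $(s,b)$-regular and $r<s/2$, then $A^{+r}$ is $(s-2r,b+r)$-regular.
\end{observation}

\begin{observation}\label{obs:half}
If $A$ is $(s,b)$-regular, then every $z$ has a label $h$ such that $A\cup\{(z,h)\}$ is $(s/2,b+s/2)$-regular.
\end{observation}

Indeed, if a pair of $A$ lies at distance less than $s/2$ from $z$, we copy its label. Otherwise we use $h^*(z)$.

Call $\lambda>0$ \emph{achievable} if there is $C$ with the following property. In every $S$-structure, for every $(s,b)$-regular set $A$ and every $z$, there is an infinite run from $z$ such that $A$ and the first $j$ pairs together form an $(s2^{-\lambda j-C},b+Cs)$-regular set for every $j\ge0$.

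By Observation \ref{obs:half}, the rate $1$ is achievable. Any rate above an achievable one is achievable. Taking $A=\emptyset$ and $b=0$, we see that it suffices to prove that the infimum $\lambda_*$ of the achievable rates is zero.

\begin{observation}\label{obs:block}
Suppose there are $\bar n$ and $C$ such that, in every $S$-structure, for every $(s,b)$-regular $A$ and every $z$, some run from $z$ of length $j\in[1,\bar n]$ forms an $(s2^{-\lambda j},b+Cs)$-regular set together with $A$. Then $\lambda$ is achievable.
\end{observation}

To see this, concatenate such runs. The total increase of the defect bound is at most $Cs/(1-2^{-\lambda})$. Every prefix of length $j$ is contained in a concatenation of length at most $j+\bar n$.

Assume now that $\lambda_*>0$, and set
\[
m=\Big\lceil\frac8{\lambda_*}\Big\rceil,\qquad\tau=\frac{\lambda_*^2}8,\qquad M=1+\frac{4\log_2S}{\lambda_*},\qquad\kappa=\frac\tau4M^{-m-1}.
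\]
Choose an achievable $\lambda\le1$ with $\lambda<(1+\kappa)\lambda_*$, and let $C_0$ be its constant. We verify the hypothesis of Observation \ref{obs:block} for the rate $\lambda/(1+\kappa)<\lambda_*$, which is a contradiction. The integer $n$ below is sufficiently large in terms of $\lambda_*$, $\lambda$, $C_0$ and $S$ only.

\subsection{Two Runs}

Fix an $(s,b)$-regular set $A$ and a point $z$. Put
\[
C_1=C_0+2,\qquad s_j=s2^{-\lambda j-C_1},\qquad\rho=s_n2^{-\tau n},\qquad n'=\lfloor\lambda n\rfloor .
\]

\emph{The first run.} The set $A^{+s/3}$ is $(s/3,b+s/3)$-regular. Since $\lambda$ is achievable, there is a run $(z_i,h_i)$ from $z$ such that
\[
A_j\triangleq A^{+s/3}\cup\{(z_i,h_i):i<j\}\quad\text{is }(s_j,b+C_1s)\text{-regular for every }j\le n .
\]
We keep its first $n$ pairs.

\emph{The second run.} We construct $(z'_t,h'_t)_{t<n'}$ from $z'_0=z_n$. We maintain a set $B$, initially $A^{+s/3}$, and for each $i<n$ an open interval $I_i$, initially $(0,\rho)$. On reaching $z'_t$, we do the following.
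\begin{enumerate}
\item For each $i$ with $d(z'_t,z_i)\in I_i$, split $I_i$ at this value and keep a longest of the two open parts.
\item If $d(z'_t,z_i)\le\inf I_i$ for some $i$, choose such an $i$ and set $h'_t=h_i$. We say that the pair is \emph{captured by $i$}.
\item Otherwise, choose $h'_t$ by applying Observation \ref{obs:half} to $B$, and add the pair to $B$.
\end{enumerate}

We record three properties.

(P1) The set $A_n$ and all captured pairs lie in $A_n^{+\rho}$, which is $(s_n-2\rho,\,b+C_1s+\rho)$-regular. For large $n$, we have $s_n-2\rho\ge\rho$.

(P2) The set $A^{+s/3}$ and all uncaptured pairs lie in the final $B$. This set is $(\frac s3 2^{-n'},\,b+\frac{2s}3)$-regular, and $\frac s32^{-n'}\ge s_n$.

(P3) Every pair $(z'_t,h'_t)$ is at distance more than $s/3$ from each pair of $A$ with a different label. Otherwise $A^{+s/3}$ would contain a pair at position $z'_t$ with a label other than $h'_t$, contradicting (P1) or (P2).

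Call $t<n'$ a \emph{visit to $i$} if $d(z'_t,z_i)<\rho$.

\subsection{Case 1: No Short Return}

Suppose that, for every $i<n$, any two visits to $i$ are more than $m$ steps apart. The interval $I_i$ is split only at visits to $i$, so its final length is at least $\rho2^{-1-n'/m}$.

The intervals only shrink. Hence, for the final $I_i$, every uncaptured pair is at distance at least $\sup I_i$ from $z_i$. The point $z_i$ itself, and every pair captured by $i$, is at distance at most $\inf I_i$ from $z_i$. An uncaptured pair is therefore at distance at least $\rho2^{-1-n'/m}$ from every pair of the first run and from every captured pair.

Together with (P1) and (P2), this shows that $A$ and the concatenation of the two runs form an $(s2^{-\ell},b+(C_1+1)s)$-regular set, where
\[
\ell=\lambda n+C_1+\tau n+1+\frac{n'}m\le\lambda n\Big(1+\frac\lambda4\Big)+C_1+1 .
\]
The concatenation has length $n+n'\ge(1+\lambda)n-1$. Since
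\[
\frac{1+\lambda}{1+\lambda/4}\ge1+\frac{3\lambda}5>1+\kappa,
\]
we get $\ell\le\frac\lambda{1+\kappa}(n+n')$ for large $n$, as required.

\subsection{Case 2: A Short Return}

Suppose that $t$ and $t+p$ are visits to some $i<n$, with $1\le p\le m$. We form a new run $(\hat z_j,\hat h_j)$ from $z$. It agrees with the first run for $j<i$, and from $\hat z_i=z_i$ it applies the labels $h'_t,\dots,h'_{t+p-1}$. By Lipschitz continuity,
\begin{equation}\label{eq:shadow}
d(\hat z_{i+l},z'_{t+l})\le S^m\rho\quad(0\le l\le p),\qquad d(\hat z_{i+p},\hat z_i)\le2S^m\rho .
\end{equation}

\emph{Finding a gap between scales.} For $0\le l\le p$, let
\[
\Delta_l=\min_{j<i+l}d(\hat z_{i+l},\hat z_j),\qquad E_l=\frac{\tau n}2M^{l-m},
\]
with $\min\emptyset=\infty$. For large $n$, \eqref{eq:shadow} gives $\Delta_p\le s_i2^{-\tau n/2}\le s_i2^{-E_p}$. Let $l$ be the least index with $\Delta_l\le s_i2^{-E_l}$. Put
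\[
J=i+l\ge1,\qquad E=E_l/M,\qquad s'=s_i2^{-E}.
\]
Note that $2\kappa n\le E\le\tau n/2$.

We claim that $A'\triangleq A\cup\{(\hat z_j,\hat h_j):j<J\}$ is $(s',b+(C_1+1)s)$-regular. The set $A$ and the pairs with $j<i$ lie in $A_i$, which is $(s_i,b+C_1s)$-regular. Consider a pair with $i\le j<J$. By the minimality of $l$, its distance from every earlier pair of the run exceeds $s_i2^{-E_{j-i}}\ge s'$. By (P3) and \eqref{eq:shadow}, its distance from every differently labelled pair of $A$ is at least $s/3-S^m\rho\ge s/4\ge s'$. By (P1), (P2) and \eqref{eq:shadow}, its defect is at most $b+C_1s+\rho+S^m\rho\le b+(C_1+1)s$. This proves the claim.

\emph{Repeating the loop.} Choose $j_0<J$ with
\[
d(\hat z_J,\hat z_{j_0})=\Delta_l\le s'2^{-(M-1)E}=s'S^{-4E/\lambda_*}.
\]
From time $J$ onward, redefine the run so that it repeats the labels $\hat h_{j_0},\dots,\hat h_{J-1}$ cyclically. Let $\epsilon_r$ be the distance between $\hat z_{J+r}$ and $\hat z_{j_0+(r\bmod(J-j_0))}$. The two corresponding pairs have the same label. We have $\epsilon_0=\Delta_l$ and $\epsilon_{r+1}\le S\epsilon_r+\Delta_l$. Since $S\ge2$, it follows that $\epsilon_r\le S^{r+1}\Delta_l$.

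Let $r_*=\lfloor4E/\lambda_*\rfloor-2$. For $r<r_*$, we get $\epsilon_r\le s'/4$. The first $J+r_*$ pairs of the run therefore lie in $(A')^{+s'/4}$. By Observation \ref{obs:thick}, they form an $(s2^{-\ell},b+(C_1+2)s)$-regular set together with $A$, where, for large $n$,
\[
\ell=\lambda i+C_1+E+1\le\lambda i+2E .
\]
On the other hand,
\[
\lambda(J+r_*)\ge\lambda i+4E-3\ge\lambda i+3E\ge(1+\kappa)(\lambda i+2E).
\]
The last inequality uses $E\ge2\kappa n$ and $\lambda i+2E\le2n$. Hence $\ell\le\frac\lambda{1+\kappa}(J+r_*)$, as required.

In both cases the run has length between $1$ and $2n+m$, and the defect bound increases by at most $(C_1+2)s$. By Observation \ref{obs:block}, the rate $\lambda/(1+\kappa)<\lambda_*$ is achievable. This contradiction proves $\lambda_*=0$. \qed

\end{document}
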